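# Rissanen's Formula for All Penalties: Uniform Approximation of LNML in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the luckiness normalized maximum likelihood (LNML) code length, by which the minimum description length principle compares penalty functions. Rissanen's formula approximates it with vanishing error, but not uniformly in the penalty. The bound uLNML of Miyaguchi and Yamanishi is uniform over quadratic penalties, but its error does not vanish. We obtain both properties at once. For exponential families with bounded statistics, it suffices to replace the penalty in Rissanen's formula by its Kullback–Leibler envelope. With $p$ parameters and $n$ observations of comparable leverage, the error is then $O(p^2\log n/n)$ simultaneously for **all** penalties, smooth or not and convex or not. The order $p^2/n$ cannot be improved. For general i.i.d. models, we compare LNML with that of a Gaussian experiment, again uniformly over all penalties. This covers neural networks, sparse models with $p\gg n$, and Hölder classes of every smoothness above $1/2$.

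## 1 Introduction

A model with redundant parameters has to be regularized, and the result depends on the penalty. The minimum description length (MDL) principle recommends the penalty $g$ with the shortest LNML code length [10]. This code length contains a normalizing factor $Z(g)$, an integral over all possible data sets, which must usually be approximated. Since the penalty is chosen after seeing the data, the approximation has to be accurate for all candidates at once.

The classical approximation is due to Rissanen [15] and Grünwald [10]:

$$Z(g)\approx\int e^{-g(a)}\sqrt{\det(\Sigma_a/2\pi)}\,da,\tag{1}$$

where $\Sigma_a$ is the Fisher information of the whole sample. Miyaguchi and Yamanishi [12] observed that, for fixed $n$, the logarithmic error of (1) diverges as the penalty becomes strong. They proposed uLNML, an upper bound whose gap is bounded uniformly in the penalty weights. Two issues remain.

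- **I1)** Their gap bound does not vanish as $n\to\infty$, and it is typically proportional to $p$.
- **I2)** It requires a quadratic penalty and a strongly convex loss. The $\ell_1$-penalty, non-convex models and infinite-dimensional models are left open in [12].

Our solution for exponential families is to replace $g$ in (1) by

$$g^\flat(a)=\inf_\theta\{\mathrm{KL}(a\|\theta)+g(\theta)\},\tag{2}$$

where KL is the divergence between the laws of the whole sample. We call the resulting criterion the *saddlepoint LNML (sLNML)*. This raises two questions.

- **Q1)** Up to which dimension is sLNML accurate for all penalties?
- **Q2)** Does a uniform approximation exist outside exponential families?

For Q1, Theorem 1 bounds the error by $Cp\delta^2\log(1/\delta)$, where $\delta^2$ is the largest leverage of an observation, typically of order $p/n$. Theorem 2 shows that an error of order $p^2/n$ occurs and that no additive correction removes it. For Q2, Theorem 3 compares an arbitrary i.i.d. model with a Gaussian one, without convexity, differentiability or identifiability.

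Section 2 proves these results, and Section 3 gives examples. Section 4 returns to penalty selection. Section 5 reviews related work, and Section 6 concludes.

## 2 Method: Uniform Approximation of LNMLs

We first define LNML and sLNML. We then prove three lemmas and use them to bound the gap. Finally, we treat general models. In this section, $C$ and $c$ are positive universal constants whose values may change from line to line.

### 2.1 Preliminary: Luckiness Normalized Maximum Likelihood (LNML)

Let $q_\theta(X)=e^{-f_X(\theta)}$, $\theta\in\Omega$, be probability densities of $X=(x_1,\dots,x_n)$ with respect to $\nu$. A *penalty* is any function $g:\Omega\to\mathbb R\cup\{\infty\}$ that is bounded below and not identically infinite. The LNML code length is

$$\mathcal L(X|g)=\inf_{\theta\in\Omega}\{f_X(\theta)+g(\theta)\}+\log Z(g),\qquad Z(g)=\int\sup_{\theta\in\Omega}q_\theta(X)e^{-g(\theta)}\,d\nu(X).$$

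### 2.2 Saddlepoint LNML (sLNML)

Let $\nu$ be a product probability measure, let $T_1,\dots,T_n$ be bounded $\mathbb R^p$-valued statistics, and put $S=\sum_iT_i(x_i)$. Consider the family

$$q_\theta(s)=e^{\langle\theta,s\rangle-\Lambda(\theta)},\qquad\theta\in\mathbb R^p,$$

written as a function of $S=s$. We also write $\nu$ for the law of $S$ under $\nu$. Let $m_\theta=\nabla\Lambda(\theta)$, and assume that $\Sigma_\theta=\nabla^2\Lambda(\theta)$ is positive definite. Put

$$|v|_\theta^2=v^\top\Sigma_\theta v,\qquad\|z\|_\theta^2=z^\top\Sigma_\theta^{-1}z,\qquad\delta(\theta)=\max_i\sup_{x,x'}\|T_i(x)-T_i(x')\|_\theta.$$

**Assumption 1 (Small leverage).** The set $\Omega\subset\mathbb R^p$ satisfies $\delta:=\sup_{\theta\in\Omega}\delta(\theta)\le1/2$ and $p\delta^2\log(1/\delta)\le c_0$, where $c_0$ is a sufficiently small universal constant.

The set $\Omega$ is otherwise arbitrary. No density, lattice or Cramér condition is imposed on $S$.

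**Definition 1 (sLNML).** Let $U=\{a\in\mathbb R^p:\delta(a)<2\delta\}$, and define $g^\flat$ by (2), with the infimum over $\Omega$. Put

$$J(g)=\int_Ue^{-g^\flat(a)}\sqrt{\det(\Sigma_a/2\pi)}\,da,\qquad\tilde{\mathcal L}(X|g)=\inf_{\theta\in\Omega}\{f_X(\theta)+g(\theta)\}+\log J(g).$$

We write $dm_a=\det\Sigma_a\,da$ for Lebesgue measure in the mean parameter, so that $J(g)=\int_Ue^{-g^\flat(a)}\det(2\pi\Sigma_a)^{-1/2}dm_a$. We will use the identity

$$q_\theta(s)=q_a(s)\exp\{\langle\theta-a,s-m_a\rangle-\mathrm{KL}(a\|\theta)\}.\tag{3}$$

### 2.3 Smoothing of the Sufficient Statistic

The statistic $S$ may be discrete, so we blur it with a narrow Gaussian kernel. Under Assumption 1, set

$$t=4\delta^2\log(1/\delta),\qquad\varepsilon=tp,\qquad r=1/(300\delta),$$

$$K(s,a)=\det(2\pi t\Sigma_a)^{-1/2}\,e^{-\|s-m_a\|_a^2/2t}\,\mathbf 1\{\|s-m_a\|_a\le r\}.$$

Both $\delta$ and $\varepsilon$ are small when $c_0$ is small, and $p\delta^2\le\varepsilon$. The following statements are invariant under linear changes of coordinates, so we may normalize $\Sigma_a=I$ at any one point $a$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$.

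**Lemma 1 (Local geometry).** Let $\delta(a)\le3\delta$.

(a) For all $b$, we have $e^{-\delta(a)|b-a|_a}\Sigma_a\preceq\Sigma_b\preceq e^{\delta(a)|b-a|_a}\Sigma_a$.

(b) If $\|z\|_a\le2r$, then $m_a+z=m_b$ for a unique $b=b(z)$, and $\Sigma_a/1.1\preceq\Sigma_b\preceq1.1\Sigma_a$. When $\Sigma_a=I$, the matrix $H(z)=\Sigma_{b(z)}^{-1}$ satisfies, in operator norm,

$$\|DH(z)[v]\|\le C\delta|v|,\qquad\|D^2H(z)[v,v]\|\le C\delta^2|v|^2.$$

(c) $P_a(\|S-m_a\|_a>r)\le5^pe^{-c/\delta^2}$.

*Proof.* Take $\Sigma_a=I$. The density ratio between the laws of $x_i$ under $b$ and $a$ lies between $e^{\pm\delta(a)|b-a|}$. Since $\operatorname{Var}V=\min_uE(V-u)^2$, variances obey the same bounds. Summing over $i$ gives (a).

By (a), the comparison in (b) holds on the ball $|b-a|\le8r$. On its boundary, the strictly convex function $\Lambda(b)-\langle b,m_a+z\rangle$ exceeds its value at $a$ by at least $64r^2/2.2-16r^2>0$. Its minimizer $b(z)$ therefore lies in the ball.

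On this ball, $|\nabla^k\Lambda(b)[v,\dots,v]|\le C\delta^{k-2}|v|^k$ for $k=3,4$. Indeed, the left side is a sum of cumulants of variables with range at most $3\delta|v|$ and total variance at most $1.1|v|^2$. Polarization, the relation $Db=H$ and the chain rule give the bounds on $DH$ and $D^2H$.

For (c), apply Bernstein's inequality at level $r/2$ along each direction of a $1/2$-net of the unit sphere with at most $5^p$ points. ∎

The next lemma is a local limit theorem with relative error $O(\varepsilon)$. Its lower bound survives every exponential tilt, which is the source of uniformity in the penalty.

**Lemma 2 (Smoothed local limit theorem).** For all $a\in U$ and $v\in\mathbb R^p$,

$$E_aK(S,a)\le\frac{1+C\varepsilon}{\sqrt{\det2\pi\Sigma_a}},\qquad E_a\big[e^{\langle v,S-m_a\rangle}K(S,a)\big]\ge\frac{1-C\varepsilon}{\sqrt{\det2\pi\Sigma_a}}.$$

*Proof.* Take $\Sigma_a=I$ and $m_a=0$. Then $S=\sum_i\xi_i$ with independent centered summands of norm at most $2\delta$. Let $\varphi$ be the characteristic function of $S$, and put

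$$A(u)=(2\pi)^{-p/2}\int|\varphi(\omega)|e^{-u|\omega|^2/2}d\omega,$$

$$\rho(z)=t^{-p/2}Ee^{-|S-z|^2/2t}=(2\pi)^{-p/2}\int\varphi(\omega)e^{-t|\omega|^2/2-\mathrm i\langle\omega,z\rangle}d\omega.$$

*Step 1: $A(t/2)\le e^{Cp\delta^2}$.* Let $\xi_i'$ be an independent copy of $\xi_i$, and let $\chi=\frac12\sum_i\mathrm{Law}(\xi_i-\xi_i')$. This measure is supported in $\{|z|\le2\delta\}$, and $\int zz^\top d\chi=I$. Since $|Ee^{\mathrm i\langle\omega,\xi_i\rangle}|^2=E\cos\langle\omega,\xi_i-\xi_i'\rangle$, we have

$$|\varphi(\omega)|\le\exp\Big\{-\int(1-\cos\langle\omega,z\rangle)\,d\chi(z)\Big\}.\tag{4}$$

The geometric Brascamp–Lieb inequality [1] states the following. If unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I$, then, for nonnegative integrable $F_j$,

$$\int\prod_jF_j(\langle\omega,u_j\rangle)^{c_j}d\omega\le\prod_j\Big(\int F_j\Big)^{c_j}.$$

Suppose first that $\chi$ has finite support, with nonzero atoms $z_j$. Take $\varrho_j=|z_j|$, $u_j=z_j/\varrho_j$, $c_j=\varrho_j^2\chi(\{z_j\})$ and

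$$F_j(x)=\exp\{-(1-\cos\varrho_jx)/\varrho_j^2-tx^2/4\}.$$

The product in the inequality is then $e^{-t|\omega|^2/4}$ times the right side of (4).

By Laplace's method, the periodic factor of $F_j$ has integral at most $\sqrt{2\pi}(1+C\varrho_j^2)$ over one period. On the period centered at $2\pi k/\varrho_j$, we have $|x|\ge\pi|k|/\varrho_j$. Hence

$$\int F_j\le\sqrt{2\pi}(1+C\delta^2)\sum_{k\in\mathbb Z}e^{-t\pi^2k^2/16\delta^2}\le\sqrt{2\pi}(1+C\delta^2).$$

Since $\sum_jc_j=p$, the claim follows.

For general $\chi$, partition its support into small cells. By Carathéodory's theorem, we can replace $\chi$ on each cell by a finitely supported measure with the same mass and second moments. Refine the partition and apply Fatou's lemma.

*Step 2: $\rho(0)\ge1-C\varepsilon$.* Put $P_k(\omega)=\sum_iE\langle\omega,\xi_i\rangle^k$. Then

$$\int P_4\,d\gamma=3\sum_iE|\xi_i|^4\le12p\delta^2.$$

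The Cauchy–Schwarz inequality and $\sum_iE\xi_i\xi_i^\top=I$ give $|\nabla P_3|^2\le9P_4$. Since $P_3$ is odd, the Gaussian Poincaré inequality yields $\int P_3^2\,d\gamma\le Cp\delta^2$.

The ball $B=\{|\omega|\le1/(4\delta)\}$ has $\gamma(B)\ge1-16p\delta^2$. On $B$, expanding the logarithm of each factor of $\varphi$ gives

$$\varphi(\omega)e^{-t|\omega|^2/2}=e^{-|\omega|^2/2+\alpha+\mathrm i\beta},\qquad|\alpha|\le t|\omega|^2/2+CP_4,\qquad|\beta+P_3/6|\le CP_4.$$

In particular, $1-\cos\beta\le C(P_3^2+P_4)$. Since $\operatorname{Re}\varphi+|\varphi|\ge0$ everywhere,

$$\rho(0)+A(t)\ge\int_Be^\alpha(1+\cos\beta)\,d\gamma\ge\int_B\{2-2|\alpha|-(1-\cos\beta)\}\,d\gamma\ge2-C\varepsilon.$$

With Step 1, we obtain

$$1-C\varepsilon\le\rho(0)\le A(t)\le A(t/2)\le1+C\varepsilon.\tag{5}$$

This proves the first inequality of the lemma.

*Step 3: Tilts.* By (5) and $x\le e^x-1$,

$$(2\pi)^{-p/2}\int|\omega|^2|\varphi(\omega)|e^{-t|\omega|^2/2}d\omega\le\frac4t\{A(t/2)-A(t)\}\le Cp.$$

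Hence $\rho$ is $C\sqrt p$-Lipschitz. We have to bound from below the convex function

$$M(v)=t^{-p/2}E\big[e^{\langle v,S\rangle-|S|^2/2t}\mathbf 1\{|S|\le r\}\big].$$

Without the indicator, it equals $e^{t|v|^2/2}\rho(tv)$.

Let $|v|\le C_1\sqrt p$, where $C_1$ is fixed below and $c_0$ is then taken small enough. The indicator removes at most $t^{-p/2}e^{-r^2/4t}\le\varepsilon$. Also $\rho(tv)\ge1-C\varepsilon-C\sqrt p\,t|v|\ge1/2$. Thus

$$M(v)\ge1-C\varepsilon-C\sqrt p\,t|v|+t|v|^2/4,$$

with $C$ independent of $C_1$. This gives $M\ge1-C\varepsilon$ on the ball. For large $C_1$, it also gives $M(v)\ge\rho(0)\ge M(0)$ on the boundary of the ball. By convexity, $M$ is nondecreasing along rays beyond the boundary, so the lower bound holds for all $v$. ∎

The covariance of the kernel varies with its center. The last lemma shows that this costs only $O(\varepsilon)$.

**Lemma 3 (Kernel averages).**

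(a) For every $s\in\mathbb R^p$, we have $\int_UK(s,b)\,dm_b\le1+C\varepsilon$.

(b) If $s=m_a$ with $\delta(a)\le3\delta/2$, then, for every $\theta$,

$$q_\theta(s)\le(1+C\varepsilon)\int_UK(s,b)\,q_b(s)\,e^{-\mathrm{KL}(b\|\theta)}\,dm_b.$$

*Proof.* In (a), we may assume that $K(s,b)>0$ for some $b\in U$. By Lemma 1(b), $s=m_a$ with $\delta(a)\le3\delta$, and every such $b$ satisfies $\|m_b-s\|_a\le2r$.

In both parts, take $\Sigma_a=I$ and write $m_b=s+z$ with $z=\sqrt t\,w$. Apart from the indicator,

$$K(s,b)\,dm_b=e^{Q(w)}d\gamma(w),\qquad Q(w)=\tfrac12\log\det H(z)-\tfrac12w^\top(H(z)-I)w.$$

Let $R^2=20(p+\log(1/\delta))$. Then $\sqrt t\,R\le r/2$ and $t\delta^2R^4\le C\varepsilon$. For $|w|\le R$, Lemma 1(b) gives

$$|\nabla Q(w)|\le C\sqrt t\,\delta R^2,\qquad|Q(w)+Q(-w)|\le Ct\delta^2R^4.$$

In the second bound, the first-order terms of $H$ and $\log\det H$ cancel. If $\gamma_R$ denotes $\gamma$ conditioned on $|w|\le R$, we therefore have $|\int Q\,d\gamma_R|\le C\varepsilon$.

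A standard Gaussian conditioned on a convex set satisfies $Ee^Q\le e^{EQ+L^2/2}$ for $L$-Lipschitz $Q$, by the Bakry–Émery criterion and Herbst's argument. So the region $|w|\le R$ contributes at most $1+C\varepsilon$ to (a). On the rest of the support, $I/2\preceq H\preceq2I$, and the contribution is at most

$$2^{p/2}(2\pi)^{-p/2}\int_{|w|>R}e^{-|w|^2/4}dw\le8^{p/2}e^{-R^2/8}\le\delta^2.$$

This proves (a). The same estimate gives $\gamma(|w|>R)\le\delta^2$.

In (b), every point with $|w|\le R$ has $b\in U$ and lies in the support of the kernel. By (3),

$$q_b(s)e^{-\mathrm{KL}(b\|\theta)}=q_\theta(s)e^{\langle\theta-a,z\rangle-\langle b-a,z\rangle}.$$

Under $\gamma_R$, the term $\langle\theta-a,z\rangle$ has mean zero. The term $\langle b-a,z\rangle\le2|z|^2$ has mean at most $2\varepsilon$. By Jensen's inequality, the integral in (b) is at least $(1-\delta^2)e^{-C\varepsilon}q_\theta(s)$. ∎

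### 2.4 Gap between LNML and sLNML

None of the lemmas involves the penalty. We now combine them.

**Theorem 1 (Uniform Rissanen formula).** Under Assumption 1, every penalty $g$ satisfies $e^{-C\varepsilon}J(g)\le Z(g)\le e^{C\varepsilon}J(g)$. In particular, for all data $X$ and all penalties with $Z(g)<\infty$,

$$\big|\tilde{\mathcal L}(X|g)-\mathcal L(X|g)\big|\le C\,p\,\delta^2\log(1/\delta).$$

*Proof.* Put $F(s)=\sup_{\theta\in\Omega}q_\theta(s)e^{-g(\theta)}$. Both $F$ and $e^{-g^\flat}$ are suprema of continuous functions, and hence measurable.

*Lower bound.* For $a\in U$ and $\theta\in\Omega$, identity (3) and Lemma 2 with $v=\theta-a$ give

$$\int K(s,a)F(s)\,d\nu(s)\ge(1-C\varepsilon)\,e^{-\mathrm{KL}(a\|\theta)-g(\theta)}\det(2\pi\Sigma_a)^{-1/2}.$$

Take the supremum over $\theta$ and integrate over $U$ against $dm_a$. By Lemma 3(a), $(1+C\varepsilon)Z(g)\ge(1-C\varepsilon)J(g)$.

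*Upper bound.* Let $\mathcal G=\{m_a:\delta(a)\le3\delta/2\}$. For $s\in\mathcal G$, Lemma 3(b) gives

$$F(s)\le(1+C\varepsilon)\int_UK(s,b)q_b(s)e^{-g^\flat(b)}dm_b.$$

Integrating and using Lemma 2, we obtain $\int_{\mathcal G}F\,d\nu\le(1+C\varepsilon)J(g)$.

Now let $s\notin\mathcal G$ and $\theta\in\Omega$, and put $B=\{a:|a-\theta|_\theta\le\sqrt p\}$. On $B$, Lemma 1(a) places $\Sigma_a$ within a factor $1.1$ of $\Sigma_\theta$. This has three consequences.

- $B\subset U$, and $g^\flat\le g(\theta)+p$ on $B$.
- The Lebesgue average of $q_a(s)$ over $B$ is at least $e^{-p}q_\theta(s)$, by Jensen's inequality and symmetry.
- $\|s-m_a\|_a>r$ on $B$, since otherwise Lemma 1(b) would give $s\in\mathcal G$.

The volume of $B$ is at least $2^p\det\Sigma_\theta^{-1/2}$. Therefore

$$q_\theta(s)e^{-g(\theta)}\le C^p\int_U\mathbf 1\{\|s-m_a\|_a>r\}\,q_a(s)\,e^{-g^\flat(a)}\sqrt{\det(\Sigma_a/2\pi)}\,da.$$

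The right side does not depend on $\theta$, so it bounds $F(s)$. By Lemma 1(c) and the smallness of $p\delta^2$,

$$\int_{\mathcal G^c}F\,d\nu\le(5C)^pe^{-c/\delta^2}J(g)\le\varepsilon J(g).\qquad∎$$

If $\delta^2=O(p/n)$, the gap vanishes whenever $p^2\log n=o(n)$. This range is optimal up to the logarithm, even after a recalibration of sLNML.

**Theorem 2 (Lower bound of the gap).** Consider $p$ independent groups of $N$ Bernoulli observations, with one logit per group and $\Omega=[-1,1]^p$. Here $n=pN$ and $\delta^2\asymp p/n$. If $N\ge C$, then, for every real number $\kappa_{n,p}$,

$$\sup_g\big|\log Z(g)-\log J(g)-\kappa_{n,p}\big|\ge c\,p^2/n.$$

*Proof.* First let $p=1$. Let $\nu$ be the law of fair coins, $S$ the number of heads, $\eta=N^{-1/2}$ and $k=\lfloor N/2\rfloor$. For $\tau\in[k,k+1]$, set $g_\tau(\theta)=\theta\tau-\Lambda(\theta)$ at $\theta=\pm\eta$, and $g_\tau=\infty$ elsewhere. Then

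$$Z_\tau:=Z(g_\tau)=E_0e^{\eta|S-\tau|},\qquad J_\tau:=J(g_\tau)=\int e^{\eta|m-\tau|}j(m)\,dm,$$

where $j(m_a)=e^{-\mathrm{KL}(a\|0)}(2\pi\Sigma_a)^{-1/2}$ for $a\in U$, and $j=0$ elsewhere. On $[k,k+1]$, we have $j\ge c/\sqrt N$ and $1\le Z_\tau\le C$. By Theorem 1, $\kappa:=Z_k/J_k\ge1/2$.

The variable $S$ has no mass in $(k,k+1)$. On that interval, $u(\tau)=\kappa J_\tau-Z_\tau$ therefore satisfies

$$u''=\eta^2u+2\kappa\eta j\ge c/N-\max|u|.$$

By the mean value theorem, $4\{u(k)-2u(k+\frac12)+u(k+1)\}$ is a value of $u''$. Hence $17\max|u|\ge c/N$. For some $\tau$, the numbers $\log(Z_\tau/J_\tau)$ and $\log(Z_k/J_k)$ thus differ by at least $c/N$.

For general $p$, the set $U$ is a product, and both $Z$ and $J$ factorize over separable penalties. The values of $\log(Z/J)$ at $\sum_ig_\tau(\theta_i)$ and $\sum_ig_k(\theta_i)$ differ by at least $cp/N=cp^2/n$. One of them is at least half this distance from $\kappa_{n,p}$. ∎

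### 2.5 Non-convex and Infinite-dimensional Models

Now let $x_1,\dots,x_n$, $n\ge3$, be i.i.d. In this subsection, $q_\theta>0$ is the density of one observation, and $\Omega$ is any set. Put

$$h_\theta=2\sqrt{q_\theta}\in L^2,\qquad d_\infty(\theta,\psi)=\sup_x|\log q_\theta(x)-\log q_\psi(x)|.$$

The inequality between the logarithmic and arithmetic means gives $\|h_\theta-h_\psi\|\le d_\infty(\theta,\psi)$. Let $\mathcal N(u)$ be the covering number of $(\Omega,d_\infty)$ at radius $u$.

**Definition 2 (Gaussian normalizing factor).** With $G$ the isonormal Gaussian process on $L^2$, let

$$W(g)=E\sup_{\theta\in\Omega}\exp\Big\{\sqrt n\,G(h_\theta)-\frac n2\|h_\theta\|^2-g(\theta)\Big\}.$$

This is the LNML normalizing factor for $n$ observations of $h_\theta$ in white noise.

**Theorem 3 (Uniform Gaussian approximation).** Let $0<r\le1$ and $D\ge\max\{\log\mathcal N(r),\log n\}$. Suppose that $0<\Delta\le1$ satisfies

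$$\|h_\theta-h_\psi\|^2\le64D/n\ \Longrightarrow\ d_\infty(\theta,\psi)\le\Delta,$$

and that $\Gamma:=nr^2+\sqrt n\int_0^r\sqrt{D+\log\mathcal N(u)}\,du$ is finite. Then every penalty satisfies

$$|\log Z(g)-\log W(g)|\le C\big(D\Delta^{1/3}+\Gamma+1/n\big).$$

*Proof.* Since $\Gamma<\infty$, the Gaussian process has a continuous version. All suprema reduce to a countable dense subset of the graph of $g$.

*Step 1: Reduction to a finite model.* Partition $\Omega$ into cells around an $r$-net of at most $e^D$ points. For a net point $a$, let $g'(a)$ be the infimum of $g$ over its cell. The argument is the same in both experiments. Write $\ell_\theta$ for the log-likelihood and $\mathcal Z$ for the normalizing factor of either one.

Under $P_a$, and for $\theta$ in the cell of $a$, the mean of $\ell_\theta-\ell_a$ lies in $[-nr^2/2,0]$. The centered process has sub-Gaussian increments for $\sqrt n\,d_\infty$. For the i.i.d. experiment, both facts follow from Hoeffding's lemma. Dudley's tail bound [19, Theorem 8.1.6] gives

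$$R_a:=\sup_{\theta\in\mathrm{cell}(a)}|\ell_\theta-\ell_a|\le C\Gamma+C\sqrt n\,rY_a,\qquad P_a(Y_a>u)\le2e^{-u^2},$$

for some $Y_a\ge0$. Outside the event $B_a=\{Y_a>2\sqrt D\}$, we have $R_a\le C\Gamma$. Moreover, $P_a(B_a)\le2e^{-4D}$, and the Cauchy–Schwarz inequality gives $E_a[e^{R_a}\mathbf 1_{B_a}]\le Ce^{C\Gamma-2D}$.

Bound the cells where $B_a$ occurs by their sum, and use $e^{-g'(a)}\le\mathcal Z(g')$. This yields

$$\mathcal Z(g)\le e^{C\Gamma}(1+Ce^{-D})\mathcal Z(g'),\qquad(1-2e^{-3D})\mathcal Z(g')\le e^{C\Gamma}\mathcal Z(g).$$

At a cost of $C(\Gamma+1/n)$, we may therefore assume $|\Omega|\le e^D$.

*Step 2: Hybrid experiments.* Let $\beta=\Delta^{-1/3}$. Replace the maximum over $\theta$ in each normalizing factor by the $\ell_\beta$-norm. This changes its logarithm by at most $D/\beta$. Let $Z_i$ be the resulting quantity when the first $i$ observations are $N(h_\theta,I)$, in the span of the $h_\theta$, and the others have density $q_\theta$.

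To compare $Z_i$ and $Z_{i-1}$, fix all observations except the $i$-th. Let $w_\theta$ be their likelihood times $e^{-g(\theta)}$, and let $o$ maximize $w_\theta$. Call $\theta$ *near* if $\|h_\theta-h_o\|^2\le64D/n$.

Deleting the other points changes the integral over the $i$-th observation by at most

$$\sum_{\theta\text{ not near}}w_\theta\le\sum_{\|h_\theta-h_\psi\|^2>64D/n}\sqrt{w_\theta w_\psi}.$$

One observation of either kind has Hellinger affinity at most $e^{-\|h_\theta-h_\psi\|^2/8}$. After integration over the other $n-1$ observations, the deletion thus costs at most

$$e^{2D-4D}\max_\theta e^{-g(\theta)}\le n^{-2}\min(Z_i,Z_{i-1}).$$

*Step 3: One replacement.* Let $w'$ be the restriction of $w$ to the near points. Let $L_\theta$ be the log-likelihood ratio of the $i$-th observation against $o$. Put

$$V_\theta=e^{\beta L_\theta}-1,\qquad Y=\sum_\theta(w'_\theta/\|w'\|_\beta)^\beta\,V_\theta.$$

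The integral over the $i$-th observation is $\|w'\|_\beta\,E_o(1+Y)^{1/\beta}$.

Let $k_{\theta\psi}=\langle h_\theta-h_o,h_\psi-h_o\rangle$ and $v=\min(\Delta^2,64D/n)$, so that $k_{\theta\theta}\le v$ for near $\theta$. For both kinds of observation,

$$E_oV_\theta=\tfrac12\beta(\beta-1)k_{\theta\theta}+O(\beta^3\Delta v),\qquad E_oV_\theta V_\psi=\beta^2k_{\theta\psi}+O(\beta^3\Delta v),$$

$$E_o|V_\theta|^j\le C\beta^j\Delta^{j-2}v\quad(j=3,4).$$

In the Gaussian case, these are lognormal moments, since $L$ has mean $-k_{\theta\theta}/2$ and covariance $k$, and $\beta\Delta\le1$. In the other case, put $u_\theta=2(\sqrt{q_\theta/q_o}-1)$. Then $|u_\theta|\le2\Delta$, $E_ou_\theta=-k_{\theta\theta}/4$ and $E_ou_\theta u_\psi=k_{\theta\psi}$. The estimates follow from

$$V_\theta=(1+u_\theta/2)^{2\beta}-1=\beta u_\theta+\tfrac14\beta(2\beta-1)u_\theta^2+O(\beta^3|u_\theta|^3).$$

For all $y\ge-1$,

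$$(1+y)^{1/\beta}=1+\frac y\beta-\frac{\beta-1}{2\beta^2}y^2+O\Big(\frac{|y|^3}\beta+y^4\Big).$$

Since $Y$ is a convex combination of the $V_\theta$ and $\beta^2\Delta\le1$, the two values of $E_o(1+Y)^{1/\beta}$ differ by at most $C\beta^2\Delta v$. By Minkowski's inequality, the integral of $\|w\|_\beta$ over the other observations is at most $\min(Z_i,Z_{i-1})$. Hence

$$|\log Z_i-\log Z_{i-1}|\le C\beta^2\Delta D/n+Cn^{-2}.$$

Summing over $i$ and adding $2D/\beta$ completes the proof. ∎

### 2.6 Discussion

Theorem 1 identifies the defect of (1). Since $g^\flat\le g$, formula (1) over $\Omega$ is always a lower bound up to a factor $e^{C\varepsilon}$. It fails when the penalty varies on scales that the data cannot resolve, and the envelope removes that variation.

The correction matters even without a penalty. In the model of Theorem 2 with $g=0$, formula (1) gives a factor of order $\sqrt N$ per coordinate, and the envelope adds $1+o(1)$ from the two endpoints. The logarithms therefore differ by order $p^{3/2}/\sqrt n$. The classical formula breaks down at $p\asymp n^{1/3}$, whereas sLNML remains accurate for $p=o(\sqrt{n/\log n})$.

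## 3 Examples

Constants in this section may depend on the fixed bounds in each example. All error bounds are uniform over penalties.

### 3.1 Linear and Logistic Regression

For Gaussian linear regression with known variance, $J=Z$ exactly when $U=\mathbb R^p$. Take $\Sigma=I$ and $g=\sum_j\lambda_j|\theta_j|$. With $\phi$ and $\Phi$ the normal density and distribution function,

$$J(g)=\prod_j\Big\{2\Phi(\lambda_j)-1+\frac{2\phi(\lambda_j)}{\lambda_j}\Big\}.$$

Each factor tends to the correct value $1$ as $\lambda_j\to\infty$. The corresponding factor $2\phi(0)/\lambda_j$ of (1) tends to $0$.

For logistic regression with fixed covariates $z_i$, we have $\delta(\theta)^2=\max_iz_i^\top\Sigma_\theta^{-1}z_i$. Suppose that the logits are bounded on $\Omega$ and that the leverages of the design matrix are $O(p/n)$. Theorem 1 then gives the error $O(p^2\log n/n)$ whenever this quantity is small.

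### 3.2 Latent Variable Models

Consider i.i.d. observations on $p+1$ symbols, each with probability at least $1/(Bp)$. The saturated family has $\delta^2\le2Bp/n$.

Any submodel with any penalty defines a penalty on the saturated family: give each distribution the infimum of the penalty over its parameters, and the value $\infty$ if it has none. Theorem 1 therefore covers latent class models and Bayesian networks with hidden variables, including their singular points. The error is again $O(p^2\log n/n)$.

### 3.3 Neural Networks and Sparse Models

Let each observation be a pair $(z,y)$, with $z$ uniform on $[0,1]^d$ and a binary label whose logit is a network with $k$ bounded weights. Assume that the networks are uniformly bounded, uniformly Lipschitz in $z$, and $n^{O(1)}$-Lipschitz in the weights. ReLU units are allowed.

A bounded Lipschitz function satisfies $\|f\|_\infty\le C\|f\|_2^{2/(d+2)}$. We may thus take $r=n^{-2}$, $D\asymp k\log n$ and $\Delta\asymp(D/n)^{1/(d+2)}$. The error in Theorem 3 vanishes if $(k\log n)^{3d+7}=o(n)$.

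Next, consider logistic regression with random covariates in $[-1,1]^p$ and $k$-sparse coefficients of bounded $\ell_1$-norm. Assume that the $2k$-sparse eigenvalues of the second moment matrix are bounded below. We may take $r=n^{-2}$, $D\asymp k\log(np)$ and $\Delta\asymp\sqrt{kD/n}$. The error vanishes if $k^8\log^7(np)=o(n)$, which allows $p$ to grow faster than any power of $n$.

### 3.4 Nonparametric Density Estimation

Let $\Omega$ consist of the densities on $[0,1]$ whose logarithms lie in a fixed Hölder ball of smoothness $s>1/2$. Then $\log\mathcal N(u)=O(u^{-1/s})$, and $\log Z(0)$ has order $n^{1/(2s+1)}$ [4, 20].

Take $r=\eta n^{-s/(2s+1)}$ with fixed $\eta\in(0,1)$, and $D\asymp r^{-1/s}$. By equicontinuity, $\Delta\to0$. The error in Theorem 3 is at most $C(\eta^{1-1/(2s)}+o(1))\,n^{1/(2s+1)}$. Letting $\eta\to0$ gives

$$\sup_g|\log Z(g)-\log W(g)|=o(\log Z(0)).$$

In particular, the minimax regrets of density estimation and of the white-noise model have ratio tending to one. The threshold $1/2$ cannot be lowered. For $s<1/2$, Sudakov's minoration gives $W(0)=\infty$, while $Z(0)$ is finite.

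## 4 Minimization of sLNML

Because Theorem 1 is uniform, optimizing the penalty does not amplify the approximation error.

**Corollary 1 (Penalty selection).** Under Assumption 1, let $\{g_\lambda\}$ be any family of penalties with finite normalizing factors. If $\hat\lambda$ minimizes $\tilde{\mathcal L}(X|g_\lambda)$, then

$$\mathcal L(X|g_{\hat\lambda})\le\inf_\lambda\mathcal L(X|g_\lambda)+Cp\delta^2\log(1/\delta).$$

*Proof.* Apply Theorem 1 to $g_{\hat\lambda}$ and to $g_\lambda$. ∎

The bound holds for every $X$ and does not depend on the number of hyperparameters. Theorem 3 gives the analogous statement for $W$.

If $g_\lambda$ is linear in $\lambda$, then $e^{-g_\lambda^\flat(a)}$ is log-convex in $\lambda$. By Hölder's inequality, so is $J(g_\lambda)$. The concave-convex procedure of [12] therefore applies with $\log J$ as its convex part. Evaluating $g^\flat(a)$ takes one regularized fit, with the observed statistic replaced by $m_a$.

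## 5 Related Work

### 5.1 Approximations of Stochastic Complexity

The contrast between vanishing error and uniformity in the penalty was pointed out in [12], which is the starting point of this paper. Our treatment of $\mathcal G^c$ adapts its device of bounding a maximum by a mixture.

Suzuki and Yamanishi [16] compute NML by Fourier analysis. Drmota, Jacquet and Szpankowski [9] obtain precise asymptotics for ridge-regularized Shtarkov sums of binary regression, in fixed dimension and for random designs. Chardon, Pathak and Zhivotovskiy [5] determine the worst-case order of the logistic Shtarkov sum in every dimension.

Mourtada [13] identifies the Gaussian Shtarkov integral with the Wills functional and characterizes its logarithm up to constant factors. Our $J$ and $W$ reduce to that functional for Gaussian models with hard constraints. To our knowledge, no earlier approximation for discrete data has vanishing error uniformly over all penalties in growing dimension.

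### 5.2 Saddlepoint Approximations

The integral $J$ results from replacing the law of $S$ by its saddlepoint density [2, 8]. The connection between this density and NML is used in [3]. Tang and Reid [17] and Katsevich [11] study saddlepoint approximations of densities in high dimension, and the latter reaches the order $p^2/n$.

When a uniform pointwise approximation of the density is available, uniformity in the penalty is immediate. For discrete data with an arbitrary real design, there is no density to approximate, and Theorem 1 does not need one. Applying the Brascamp–Lieb inequality to a Fourier integral is an idea of Ball [1].

### 5.3 Gaussian Limit Experiments

The square-root white-noise model and the threshold $s=1/2$ come from Nussbaum's equivalence theorem [14]. Equivalence in Le Cam's sense [18] controls bounded losses, so it does not directly control the exponentially large quantity $Z(g)$. Our proof of Theorem 3 uses Lindeberg's replacement method with a soft maximum, as in [6, 7], applied to whole experiments.

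## 6 Concluding Remarks

We have shown that LNML can be approximated with vanishing error for all penalties simultaneously. For bounded exponential families, one modification of Rissanen's formula suffices, and its error is optimal up to a logarithm. For general i.i.d. models, the comparison is with a Gaussian experiment.

Several questions remain. We do not know whether the logarithm in Theorem 1 is necessary, and the theorem does not cover unbounded statistics such as Poisson counts. We do not expect the exponent $1/3$ in Theorem 3 to be optimal. Finally, $J$ and $W$ are still integrals, and we do not claim a polynomial-time algorithm for them under arbitrary penalties.
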